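# SMOOTH LAGRANGIANS AND THE NUMBER OF OBJECTIVES IN PSEUDOCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Every function on $\mathbb R^n$ with a locally Lipschitz gradient is shown to be the Lagrangian of a program with $3n-1$ pseudoconvex objectives and one convex constraint. For $-|x|^4$ no smaller number of objectives will do, however many convex constraints are allowed. The exact number is also found on every closed convex domain with interior points. When $n\ge2$, some functions with Hölder continuous gradients cannot be obtained with any number of objectives.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ be differentiable. With the problem

(P)  minimise $f(x)$ subject to $g(x)\leqq0$

and nonnegative multipliers $\lambda$, $y$ one associates the Lagrangian $\lambda^tf+y^tg$.

In Wolfe's duality theory [15] the Lagrangian is convex, and in the extensions [4, 10] it is pseudoconvex. Weir and Mond [14], building on [12], obtained weak and strong duality for (P) under hypotheses of another kind. In part (a) of their Theorems 3.4 and 3.5, each $f_i$ is pseudoconvex and $y^tg$ is quasiconvex, but nothing is asked of the sum. Their converse duality theorems even allow its Hessian to be negative definite.

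This raises the question of how far such hypotheses reach. Which functions can occur as the Lagrangian, and how many objectives do they require?

For convex constraints, the question is how many pseudoconvex functions must be added to a convex function to produce a given function $\varphi$. Let the domain be a closed convex set in $\mathbb R^n$ with interior points, and let $d$ be the largest dimension of an affine subspace contained in it. We prove that the exact worst-case numbers, for $\varphi$ with a locally Lipschitz gradient, are as follows.

| | $d=0$ | $1\le d\le n$ | the domain $\mathbb R^n$ |
|---|---|---|---|
| all such $\varphi$ | $n$ | $2n+d-1$ | $3n-1$ |
| those with Hessian bounded below | $n$ | $n+d$ | $2n$ |

Thus, with $3n-1$ objectives, the hypotheses above imply nothing about a smooth Lagrangian. With fewer objectives and convex constraints they do restrict it, although for $k\ge n$ the restriction cannot be seen on any bounded set. For $n\ge2$ we also show that "Lipschitz" cannot be replaced by "Hölder".

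Section 5 gives the consequences for the three duals of [14] and for the negative definite Hessian. For the Wolfe dual the threshold is shown to be $3n-1$ or $3n$. We have not determined which it is when $n\ge2$.

The closest earlier representation theorem is that of Hartman [8], by which every $C^2$ function on $\mathbb R^n$ is a difference of convex functions. Our upper bound on a bounded domain is just the familiar device of convexifying by a separable term. Debreu and Koopmans [6], followed by [5, 1], study the opposite question of when a separable sum is quasiconvex. Baryshnikov and Ghrist [3] count the nonnegative summands with contractible upper level sets needed to form a density. We know of no earlier determination of the number of pseudoconvex summands on an unbounded domain.

Our main step, the lower bound, combines the Borsuk–Ulam theorem with the level set argument used for integral inequalities of Brunn–Minkowski type [9]. The upper bound uses a configuration of Gale [7]. The theorems of Borsuk and Gale were used together, for a different purpose, by Bárány [2].

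## 2. PRELIMINARIES

The Euclidean norm is $|x|$. The signs $<$ and $\leqq$ between vectors are read componentwise. We write $e=(1,\dots,1)$ and $\Lambda=\{\lambda\in\mathbb R^k:\lambda\geqq0,\ \lambda^te=1\}$. A feasible point $x$ of (P) is a weak minimum if no feasible $x'$ has $f(x')<f(x)$.

A function $q$ on a convex set is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if it is differentiable and
$$(x-u)^t\nabla q(u)\ge0\quad\text{implies}\quad q(x)\ge q(u).$$
Pseudoconvex functions are quasiconvex. If $\psi'>0$ on $\mathbb R$, then $-\psi(a^tx)$ is pseudoconvex for every vector $a$.

Throughout, $\Omega\subset\mathbb R^n$ is closed and convex with nonempty interior. Its recession cone is $V+K$, where $V$ is the lineality space of $\Omega$ and $K\subset V^\perp$ is a closed convex cone containing no line. We have $\Omega=V+(\Omega\cap V^\perp)$. If $x_j\in\Omega$ and $|x_j|\to\infty$, every limit point of $x_j/|x_j|$ lies in $V+K$; see [13, Section 8]. Put $d=\dim V$ and
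$$N(\Omega)=\begin{cases}n&\text{if }d=0,\\ 2n+d-1&\text{if }d\ge1.\end{cases}$$

A *decomposition of length $k$* of $\varphi$ on $\Omega$ is an identity
$$\varphi=c+q_1+\dots+q_k\quad\text{on }\Omega,\tag{1}$$
in which all terms are continuous, $c$ is convex, and each $q_i$ is quasiconvex. It is called *pseudoconvex* if each $q_i$ is pseudoconvex.

Two classical results will be used. Both can be found in [11].

**THEOREM 2.1.** (Borsuk–Ulam) *A continuous map from a sphere in $\mathbb R^n$ to $\mathbb R^{n-1}$ takes the same value at some pair of antipodal points.*

**THEOREM 2.2.** (Gale [7]) *For $n,d\ge1$ there are vectors $b_1,\dots,b_{2n+d-1}\in\mathbb R^d$, not necessarily distinct, such that every $v\ne0$ satisfies $b_i^tv>0$ for at least $n$ indices $i$.*

## 3. REPRESENTATION

**LEMMA 3.1.** *There are vectors $a_1,\dots,a_{N(\Omega)}\in\mathbb R^n$ and numbers $\delta,R_0>0$ such that, for every unit vector $h$, we have $\sum_i(a_i^th)^2\ge\delta$ and*
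$$\sum_{i:\ a_i^tx\ge\delta|x|}(a_i^th)^2\ge\delta\qquad\text{whenever }x\in\Omega,\ |x|\ge R_0.\tag{2}$$

PROOF: Since $K$ is closed and contains no line, some $b\in V^\perp$ satisfies $b^tw>0$ for all $w\in K\setminus\{0\}$. If $d=0$, start with $a_1=\dots=a_n=b$. If $d\ge1$, start with $a_i=b+b_i$, where the $b_i\in V$ come from Theorem 2.2.

In both cases each unit vector $v\in V+K$ has $a_i^tv>0$ for at least $n$ indices. These unit vectors form a compact set, so the property survives a small perturbation of the $a_i$. Perturb them so that any $n$ are linearly independent. The first inequality then holds for all small $\delta$.

Suppose that (2) fails with $\delta=1/j$ and $R_0=j$ for every $j$, say at $x_j$ and $h_j$. Along a subsequence, $x_j/|x_j|\to v\in V+K$ and $h_j\to h$, where $|v|=|h|=1$. Every index with $a_i^tv>0$ eventually occurs in the sum, so $a_i^th=0$ for each such index. These $a_i$ span $\mathbb R^n$, which is a contradiction. Finally, (2) remains true when $\delta$ is decreased. ∎

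**THEOREM 3.2.** (Representation) *Let $\varphi:\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient. Then*

(a) *$\varphi$ has a pseudoconvex decomposition of length $N(\Omega)$ on $\Omega$;*

(b) *if $\varphi+M|x|^2$ is convex for some $M\ge0$, it has one of length $n+d$.*

*In both cases the $q_i$ are $C^\infty$, the function $c$ is $C^1$, and $c-\frac12|x|^2$ is convex on $\Omega$.*

PROOF: Let $\omega$ be a positive $C^\infty$ function on $\mathbb R$ which is integrable on $(-\infty,0]$. Choose $\psi$ with $\psi'(r)=\int_{-\infty}^r\omega$, so that $\psi'>0$. For vectors $a_i$ to be specified, put
$$q_i(x)=-\psi(a_i^tx),\qquad c(x)=\varphi(x)+\sum_i\psi(a_i^tx).$$
The $q_i$ are pseudoconvex. Along a segment in $\Omega$ with unit direction $h$, the derivative of $c$ is absolutely continuous. It therefore suffices to make the second derivative at least $1$ almost everywhere on each such segment.

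(a) Take the vectors of Lemma 3.1. Let $W(r)$ be the least Lipschitz constant of $\nabla\varphi$ on $\{|x|\le r+1\}$. This is a nondecreasing function of $r$. Choose $\omega$ so that
$$\delta\,\omega(r)\ge1+W(r/\delta)\quad\text{for }r\ge0,$$
$$\delta\,\omega(r)\ge1+W(R_0)\quad\text{for }|r|\le R_0\max_i|a_i|.$$
Use (2) when $|x|\ge R_0$, and the first inequality of the lemma otherwise. This gives
$$\sum_i\omega(a_i^tx)(a_i^th)^2\ge1+W(|x|)\qquad(x\in\Omega).$$
The second derivative of $\varphi$ along the segment is at least $-W(|x|)$ wherever it exists, so (a) follows.

(b) Let $a_1,\dots,a_d$ be a basis of $V$. Let $a_{d+1},\dots,a_n$ be a basis of $V^\perp$ whose members have positive inner product with every vector of $K\setminus\{0\}$. Such a basis is obtained by perturbing copies of the vector $b$ above. Put $a_{n+i}=-a_i$ for $i=1,\dots,d$.

For $d<i\le n$ the function $a_i^tx$ is bounded below on $\Omega$. Otherwise a sequence in $\Omega\cap V^\perp$ would yield a unit vector $v\in K$ with $a_i^tv\le0$. Let $r_0\le0$ be a common lower bound, and take $\omega\ge M'$ on $[r_0,\infty)$. For $i\le d$, one of $\pm a_i^tx$ is nonnegative. Hence, for $x\in\Omega$ and $M'$ large,
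$$\sum_{i=1}^{n+d}\omega(a_i^tx)(a_i^th)^2\ge M'\sum_{i=1}^n(a_i^th)^2\ge2M+1.$$
The second derivative of $\varphi$ is at least $-2M$, so (b) follows. ∎

## 4. LOWER BOUNDS

We shall compare integrals over three long parallel segments. Let $x_0$ be an interior point of $\Omega$, and let $v\in V+K$ be a unit vector. Choose $\rho>0$ so that the closed ball of radius $\rho$ about $x_0$ lies in $\Omega$. Then $\Omega$ contains the half-cylinder
$$Z=\{x_0+z+sv:\ z\perp v,\ |z|\le\rho,\ s\ge0\}.$$
Write $Z_s$ for its cross-section at height $s$.

For $R>\rho$ and $w=z+\eta v$, with $z\perp v$ and $|w|\le\rho$, define the segment
$$S(w)=\{x_0+z+sv:\ 0\le s\le R+\eta\}.$$
Then $S(0)=\frac12\big(S(w)+S(-w)\big)$. Integrating with respect to length, put
$$Dq=\int_{S(w)}q+\int_{S(-w)}q-2\int_{S(0)}q.$$
The functional $D$ is linear and vanishes on constants.

**LEMMA 4.1.** *Let $q$ be continuous and quasiconvex on $Z$, and let $\mu_\pm$ be its minimum on $S(\pm w)$. The following hold, with $C$ independent of $R$ and $w$.*

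(a) *If $\mu_+=\mu_-$, then $Dq\ge0$.*

(b) *If $q$ is bounded below on $Z$, then $Dq\ge-CR$.*

(c) *If $\min_{Z_\sigma}q>\max_{Z_0}q$ for some $\sigma>0$, then $Dq\ge-C$.*

(d) *If $q$ is convex, then $Dq\ge-C$.*

PROOF: Let $\ell_+(\tau)$, $\ell_-(\tau)$ and $\ell_0(\tau)$ be the lengths of the intersections of $\{q\le\tau\}$ with $S(w)$, $S(-w)$ and $S(0)$. By Fubini's theorem,
$$Dq=\int_{-\infty}^\infty\big(2\ell_0(\tau)-\ell_+(\tau)-\ell_-(\tau)\big)\,d\tau,$$
and the integrand vanishes for large $|\tau|$.

If $\tau<\min(\mu_+,\mu_-)$, then $\ell_+=\ell_-=0$ and the integrand is nonnegative. If $\tau\ge\max(\mu_+,\mu_-)$, the convex set $\{q\le\tau\}$ meets both outer segments in nonempty intervals. It contains the Minkowski average of these intervals, which is a subinterval of $S(0)$ of length $\frac12(\ell_++\ell_-)$. The integrand is again nonnegative. Therefore
$$Dq\ge-\int_{\min(\mu_+,\mu_-)}^{\max(\mu_+,\mu_-)}\big(\ell_+(\tau)+\ell_-(\tau)\big)\,d\tau.\tag{3}$$
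Note also that $\mu_\pm\le\tau_0$, where $\tau_0=\max_{Z_0}q$.

(a) This is immediate from (3).

(b) The interval of integration in (3) has length at most $\tau_0-\inf_Zq$, and $\ell_++\ell_-\le2R$.

(c) No point of $Z$ at height $\sigma$ or more has $q\le\tau_0$. Indeed, the segment parallel to $v$ joining such a point to $Z_0$ would cross $Z_\sigma$, contrary to quasiconvexity. Thus $\mu_\pm$ are bounded below by the minimum of $q$ on the compact part of $Z$ at heights at most $\sigma$. Moreover $\ell_\pm(\tau)\le\sigma$ for $\tau\le\tau_0$. Now apply (3).

(d) For large $M$, the convex function $q+Mv^tx$ satisfies the condition in (c) with $\sigma=1$. Also $D(v^tx)=\eta^2\le\rho^2$. ∎

We say that $q$ *falls along $v$* if $q(x_0+sv)\le q(x_0)$ for every $s\ge0$.

**LEMMA 4.2.** *Let (1) be a decomposition of $\varphi(x)=-|x-x_0|^p$.*

(a) *If $p>2$, at least $n$ of the $q_i$ are unbounded below on $Z$.*

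(b) *If $p=2$, at least $n$ of the $q_i$ fall along $v$.*

PROOF: Let $|w|=\rho$ and put $u(s)=(|z|^2+s^2)^{p/2}$. For $p\ge2$ and $s>0$,
$$u'(s)\ge ps^{p-1},\qquad u(s)-s^p\ge\tfrac p2\,s^{p-2}|z|^2.$$
Consequently
$$\begin{aligned}-D\varphi&=\int_0^{|\eta|}\big(u(R+r)-u(R-r)\big)\,dr+2\int_0^R\big(u(s)-s^p\big)\,ds\\&\ge p(R-\rho)^{p-1}\eta^2+\frac p{p-1}R^{p-1}|z|^2.\end{aligned}$$
It follows that
$$D\varphi\le-\rho^2(R-\rho)^{p-1}\qquad\text{whenever }|w|=\rho.\tag{4}$$

(a) Suppose that at most $n-1$ of the $q_i$ are unbounded below on $Z$. For each of them, $\min_{S(w)}q_i$ is a continuous function of $w$. By Theorem 2.1, for every $R$ there is a $w$ with $|w|=\rho$ at which all of them have $\mu_+=\mu_-$.

For this $w$, apply Lemma 4.1(a) to these functions, Lemma 4.1(b) to the other $q_i$, and Lemma 4.1(d) to $c$. Adding gives $D\varphi\ge-C(R+1)$, with $C$ independent of $R$. Since $p>2$, this contradicts (4) for large $R$.

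(b) Suppose that at most $n-1$ of the $q_i$ fall along $v$. Each of the others has $q_i(x_0+\sigma_iv)>q_i(x_0)$ for some $\sigma_i>0$. After decreasing $\rho$, all of these others satisfy the condition in Lemma 4.1(c).

Choose $w$ by Theorem 2.1 so that $\mu_+=\mu_-$ for every $q_i$ which falls along $v$. Parts (a), (c) and (d) of Lemma 4.1 give $D\varphi\ge-C$. This contradicts (4) for large $R$. ∎

**THEOREM 4.3.** (Lower Bound) *Let $x_0$ be an interior point of $\Omega$, let $p\ge2$, and let (1) be a decomposition of $-|x-x_0|^p$ on $\Omega$. Then*

(a) *$k\ge n$;*

(b) *if $p>2$ and $d\ge1$, at least $2n+d-1$ of the $q_i$ are unbounded below on $\Omega$;*

(c) *if $p=2$ and the decomposition is pseudoconvex, then $k\ge n+d$.*

*In particular, both lengths in Theorem 3.2 are best possible for every $\Omega$.*

PROOF:

(a) Suppose $k<n$. Theorem 2.1 gives a small $w\ne0$ with $q_i(x_0+w)=q_i(x_0-w)$ for all $i$. By quasiconvexity this common value is at least $q_i(x_0)$. Adding, and using the convexity of $c$, gives $-2|w|^p\ge0$, which is false.

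(b) Let $B\subset\Omega$ be a closed ball about $x_0$, of radius $2\rho$. For each $q_i$ which is unbounded below on $\Omega$, the set
$$A_i=\{x\in\Omega:\ q_i(x)<\min_Bq_i\}$$
is nonempty, convex and disjoint from $B$. By separation there is a unit vector $a_i$ with
$$a_i^t(x-x_0)\ge2\rho\qquad(x\in A_i).\tag{5}$$

Suppose that there are at most $2n+d-2$ such vectors. Add zero vectors to the list until it has exactly that length. Choose a unit vector $v\in V$ orthogonal to the first $d-1$ vectors in the list. There remain $2n-1$ vectors. Replacing $v$ by $-v$ if necessary, we may assume that $a_i^tv>0$ for at most $n-1$ indices.

Form the half-cylinder $Z$ of radius $\rho$ in the direction $v$. If $q_i$ is unbounded below on $\Omega$ and $a_i^tv\le0$, then $a_i^t(x-x_0)\le\rho$ on $Z$. By (5), $Z$ misses $A_i$, so $q_i$ is bounded below on $Z$. Thus at most $n-1$ summands are unbounded below on $Z$, contradicting Lemma 4.2(a).

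(c) By (a) we may assume $d\ge1$. Let $k_0$ of the $q_i$ be constant on $x_0+V$, and put $k_1=k-k_0$.

Suppose that $q_i$ falls along both $v$ and $-v$ for a set of unit vectors $v$ spanning $V$. Then $\nabla q_i(x_0)\perp V$, so pseudoconvexity gives $q_i\ge q_i(x_0)$ on $x_0+V$. The lines $x_0+\mathbb Rv$ have convex hull $x_0+V$, so quasiconvexity gives the reverse inequality. Hence $q_i$ is constant on $x_0+V$.

By avoiding finitely many proper subspaces, we can therefore choose a unit vector $v\in V$ such that none of the other $k_1$ summands falls along both $v$ and $-v$. Applying Lemma 4.2(b) to these two directions gives
$$2n\le2k_0+k_1.$$
Now restrict (1) to the $d$-dimensional space $x_0+V$, and absorb the constant summands into $c$. The same lemma, in dimension $d$, gives $2d\le k_1$. Adding the two inequalities yields $n+d\le k$. ∎

**Remark 4.4.** The same bounds hold for every continuous $\varphi$ such that $\varphi+\gamma|x-x_0|^p$ is concave for some $\gamma>0$, since the negative of this concave function can be absorbed into $c$.

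For example, let $\varphi$ be a quadratic function on $\mathbb R^n$ whose Hessian has $r$ negative eigenvalues. Its shortest pseudoconvex decomposition has length exactly $2r$. To see this, apply Theorems 3.2(b) and 4.3(c) on the span of the corresponding eigenvectors.

We next show that the smoothness assumed in Theorem 3.2 cannot be lowered on the Hölder scale.

**THEOREM 4.5.** *For $n\ge2$ there is a function on $\mathbb R^n$ whose gradient is Hölder continuous with every exponent $\alpha\in(0,1)$, and which is not a finite sum of continuous quasiconvex functions on any open ball.*

PROOF: It suffices to treat $n=2$. For larger $n$, use a function of the first two coordinates and restrict any proposed sum to a plane.

Let $\theta_1,\theta_2,\dots$ be unit vectors among which every member of a countable dense subset $\Theta$ of the circle occurs infinitely often. Put
$$\varphi(x)=\sum_{l=1}^\infty l\,4^{-l}\cos(2^l\theta_l^tx).$$
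Since $\sum_l l\,2^{-l(1-\alpha)}<\infty$, the gradient is Hölder continuous with every exponent $\alpha<1$. Suppose that $\varphi$ is a finite sum of continuous quasiconvex functions on an open disc $U$.

Let $q$ be one of the summands. Call a pair $(x,v)$, with $x\in U$ and $|v|=1$, *regular* for $q$ if either $q$ is constant near $x$, or $q(x+\sigma v)<q(x)$ for some real $\sigma$ with $x+\sigma v\in U$.

The regular pairs form an open set. They are also dense. Indeed, if the product of a disc and an arc contained no regular pair, then $q$ would be constant on each chord of that disc with direction in the arc. It would then be locally constant in the disc, making these pairs regular.

We can therefore choose a pair $(x,v)$ which is regular for every summand, with $v$ perpendicular to some $\theta\in\Theta$. Use coordinates $(z,s)$ for the point $x+z\theta+sv$.

We claim that, for every summand $q$ and all small $a>0$, the function $\int_{-a}^aq(z,s)\,ds$ is a difference of convex functions of $z\in(-a,a)$. This is clear if $q$ is constant near $x$. Otherwise, by symmetry in $s$, we may assume $q(0,\sigma)<\tau_0<q(0,0)$ with $\sigma<0$. For small $a<|\sigma|$,
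$$q(z,\sigma)<\tau_0<q(z,s)\qquad(|z|,|s|\le a).$$
For $Y=\pm a$ and $\tau\ge\tau_0$, let $\ell_Y(z,\tau)$ be the length of $\{s\in[\sigma,Y]:q(z,s)\le\tau\}$. These intervals are nonempty parallel sections of a convex set, so $\ell_Y$ is concave in $z$. Hence
$$G_Y(z)=\int_\sigma^Y\max\{q(z,s)-\tau_0,0\}\,ds=\int_{\tau_0}^\infty\big(Y-\sigma-\ell_Y(z,\tau)\big)\,d\tau$$
is convex. The claim follows from $\int_{-a}^aq\,ds=G_a-G_{-a}+2a\tau_0$.

For a suitable $a$, then, $I(z)=\int_{-a}^a\varphi(z,s)\,ds$ is a difference of convex functions. Fix $\chi\in C_c^\infty(-a,a)$ with $\int\chi=1$. The second distributional derivative of $\chi I$ is a finite measure, so
$$J(T)=\int\chi(z)I(z)\exp(-\mathrm iTz)\,dz=O(T^{-2})\qquad(T\to\infty).\tag{6}$$

Take $T=2^j$, where $\theta_j=\theta$, and write each cosine as the mean of two exponentials. An exponential from the $l$th term has frequency $(\xi,\zeta)$ in the variables $(z,s)$, with $\xi^2+\zeta^2=4^l$. Their contributions to $J(T)$ are of three kinds.

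(i) The exponential with frequency $(T,0)$ contributes a term of modulus $ajT^{-2}$.

(ii) Those with $|\xi-T|\ge T/4$ contribute $O(T^{-3})$ in total, because the Fourier transform of $\chi$ decays rapidly and $\sum l4^{-l}<\infty$.

(iii) All the others have $l>j$ and $|\xi|<\frac58\,2^l$, so $|\zeta|>2^{l-1}$. Integrating first in $s$ bounds their total by $O\big(\sum_{l>j}l8^{-l}\big)=O(jT^{-3})$.

Thus $T^2|J(T)|\to\infty$ along these values of $T$, which contradicts (6). ∎

The condition $n\ge2$ is necessary. On $\mathbb R$, the derivative of any $C^1$ function $\varphi$ is the sum of the positive function $\varphi'+\sqrt{1+\varphi'^2}$ and the negative function $-\sqrt{1+\varphi'^2}$. Hence $\varphi$ is a sum of two pseudoconvex functions.

## 5. DUALITY

From now on $\Omega=\mathbb R^n$. The Mond–Weir dual of (P) is

(D1)  maximise $f(u)$ subject to $\nabla(\lambda^tf+y^tg)(u)=0$, $\ y^tg(u)\ge0$, $\ y\geqq0$, $\ \lambda\in\Lambda$.

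If the $f_i$ are pseudoconvex and the $g_j$ are convex, hypothesis (a) of [14, Theorems 3.4 and 3.5] holds for all multipliers.

**THEOREM 5.1.** (Mond–Weir Dual) *For $n,k\ge1$ the following are equivalent:*

(a) *every function on $\mathbb R^n$ with a locally Lipschitz gradient equals $\lambda^tf+y^tg$ for some problem (P) with $k$ pseudoconvex objectives and convex constraints, and some $\lambda\in\Lambda$, $y\geqq0$;*

(b) *the function $-|x|^4$ has this form;*

(c) *$k\ge3n-1$.*

*When (c) holds, one can prescribe any $\lambda\in\Lambda$ with $\lambda>0$, and use a single constraint which has a compact feasible set and satisfies Slater's condition.*

PROOF: Clearly (a) implies (b). Under (b), the functions $c=y^tg$ and $q_i=\lambda_if_i$ form a decomposition of $-|x|^4$. Theorem 4.3(b), with $d=n$, gives (c).

Assume (c). Take the decomposition of Theorem 3.2(a), and add zero summands until its length is $k$. Put
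$$g=c-c(0)-1,\qquad f_i=q_i/\lambda_i+c(0)+1,\qquad y=1.$$
Then $\lambda^tf+yg=\varphi$ and each $f_i$ is pseudoconvex. The function $g$ is strongly convex with $g(0)<0$, which gives the last assertion. ∎

The general dual (DE) of [14] divides the constraints into sets $I_0,I_1,\dots,I_\nu$. Take $I_0$ empty and no equality constraints. The inequality $y^tg(u)\ge0$ of (D1) is then replaced by $G_\beta(u)\ge0$ for $\beta=1,\dots,\nu$, where $G_\beta=\sum_{j\in I_\beta}y_jg_j$. Hypothesis (a) of [14, Theorem 3.6] requires each $G_\beta$ to be quasiconvex.

**THEOREM 5.2.** (General Dual) *Fix $n$, $k$ and $\nu$. Every function on $\mathbb R^n$ with a locally Lipschitz gradient is the Lagrangian of some problem with $k$ convex objectives and $\nu$ quasiconvex blocks $G_\beta$ if and only if $\nu\ge3n-1$.*

PROOF: Necessity follows from Theorem 4.3(b), applied to $-|x|^4=\lambda^tf+\sum_\beta G_\beta$.

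For sufficiency, take the decomposition of Theorem 3.2(a), padded with zeros to length $\nu$. Use the constraints $g_\beta=q_\beta-q_\beta(0)-1$, each in a block of its own, with $y_\beta=1$. Let every objective be $c+\sum_\beta(q_\beta(0)+1)$. ∎

For the Wolfe dual, hypothesis (a) of [14, Theorem 3.1] is that every $f_i+y^tg$ is pseudoconvex.

**THEOREM 5.3.** (Wolfe Dual)

(a) *Suppose that $\lambda\in\Lambda$, that every $f_i+y^tg$ is pseudoconvex, and that $\lambda^tf+y^tg=-|x|^4$. Then $k\ge3n-1$. If also one of the $f_i+y^tg$ is bounded below, then $k\ge3n$.*

(b) *Every function on $\mathbb R^n$ with a locally Lipschitz gradient is the Lagrangian of a problem with $k=3n$ in which, for all $y\geqq0$, every $f_i+y^tg$ is pseudoconvex and one of them is bounded below.*

PROOF:

(a) Apply Theorem 4.3(b) with $c=0$ and $q_i=\lambda_i(f_i+y^tg)$.

(b) Take $g\equiv-1$ and $f=3n\,(c,q_1,\dots,q_{3n-1})$, using Theorem 3.2(a). The multipliers $\lambda=e/(3n)$ and $y=0$ give the required Lagrangian. ∎

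In particular, the least $k$ for which every $C^2$ function on $\mathbb R^n$ is a sum of $k$ pseudoconvex functions is $3n-1$ or $3n$. It is $2$ when $n=1$, and we leave its value open for $n\ge2$.

We finish with the negative definite Hessian admitted in [14, Theorem 4.1]. That theorem also assumes the gradients of the objectives to be linearly independent. If negative definiteness holds uniformly on $\mathbb R^n$, these assumptions conflict and (P) becomes trivial.

**THEOREM 5.4.** *Let $n\ge2$, let each $f_i$ be pseudoconvex, and let $\lambda\in\Lambda$ and $y\geqq0$ be such that $y^tg$ is quasiconvex. Suppose that $\lambda^tf+y^tg+\gamma|x|^2$ is concave on $\mathbb R^n$ for some $\gamma>0$. Then every feasible point of (P) is a weak minimum, and the gradients $\nabla f_i$ are linearly dependent at every point.*

PROOF: Fix $x_0\in\mathbb R^n$. As in Remark 4.4, the function $-|x-x_0|^2$ has a decomposition whose quasiconvex summands are $y^tg/\gamma$ and the functions $\lambda_if_i/\gamma$ with $\lambda_i>0$.

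By Lemma 4.2(b), at least two of these summands fall along any given unit vector $v$. At least one objective therefore does so, and for that objective $v^t\nabla f_i(x_0)\le0$. Hence no vector $v$ satisfies
$$v^t\nabla f_i(x_0)>0\qquad\text{for all }i=1,\dots,k.\tag{7}$$
If the gradients were linearly independent, (7) would have a solution. If $f(x)<f(x_0)$ for some $x$, pseudoconvexity would make $v=x_0-x$ a solution. Both conclusions follow. ∎

**Remark 5.5.** Uniformity cannot be omitted. Take $k=n$, $f_i(x)=-\exp(x_i)$, $g(x)=x_1+\dots+x_n$, $\lambda=e/n$ and $y=1/n$. Then $(0,y,\lambda)$ is feasible for (D1), and the Hessian of the Lagrangian is negative definite everywhere. However, the gradients of the objectives are always linearly independent, and no point with $g(x)<0$ is a weak minimum.
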